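# THE SIZE OF THE GENERATORS IN THE INTEGRAL DECOMPOSITION OF POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henk, Köppe and Weismantel proved that the polytopes $\{y\in\mathbb R^n: Wy\le z\}$ with a fixed integral matrix $W$ and varying integral right hand side $z$ are generated, under Minkowski addition, by finitely many of them. We determine how large the right hand sides of the generators must be in the worst case. If the entries of $W$ are at most $\Delta$ in absolute value and the number of rows is unrestricted, the answer is $\Theta(\Delta^6)$ in the plane and $2^{\Theta(\Delta^n)}$ in every fixed dimension $n\ge3$. In terms of the largest $n\times n$ subdeterminant $D$ it is $\Theta(D^3)$ and $2^{\Theta(D)}$, respectively. We give applications to mixed integer sets, to the reduction of right hand sides, and to test sets.

## 1. Introduction

This paper is concerned with the quantitative side of a finiteness theorem. Call a matrix $W\in\mathbb Z^{m\times n}$ *admissible* if its rows $w^1,\dots,w^m$ positively span $\mathbb R^n$. All the sets
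$$P_u=\{y\in\mathbb R^n: Wy\le u\}$$
are then bounded, and we put $\mathcal U(W)=\{u\in\mathbb R^m:P_u\ne\emptyset\}$. An *integral decomposition* of $z\in\mathcal U(W)\cap\mathbb Z^m$ consists of vectors $h^1,\dots,h^k\in\mathcal U(W)\cap\mathbb Z^m$, not necessarily distinct, with
$$z=h^1+\dots+h^k\qquad\text{and}\qquad P_z=P_{h^1}+\dots+P_{h^k}.\tag{1.1}$$
Henk, Köppe and Weismantel [HKW03, Theorem 3.3] showed that the $h^j$ can be taken from a finite set depending only on $W$. We ask how large the members of such a set have to be.

**Definition 1.1.** Let $g(W)$ be the least integer such that every $z\in\mathcal U(W)\cap\mathbb Z^m$ has an integral decomposition with $\|h^j\|_\infty\le g(W)$ for all $j$. Let $g(n,\Delta)$ be the supremum of $g(W)$ over all admissible matrices with $n$ columns, any number of rows, and entries of absolute value at most $\Delta$.

Throughout, $\Delta$ is a positive integer and $M=(2\Delta+1)^n$ is the number of possible rows. Our main result exhibits a jump between dimensions two and three.

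**Theorem 1.1.**

(a) *We have $g(1,\Delta)=\Theta(\Delta)$ and $g(2,\Delta)=\Theta(\Delta^6)$.*

(b) *There are absolute constants $c,C>0$ such that, for all $n\ge3$ and $\Delta\ge1$,*
$$c\,2^{cM}\le g(n,\Delta)\le 2^{CMn\log n}.$$
*In particular, $g(n,\Delta)=2^{\Theta(\Delta^n)}$ for fixed $n\ge3$ and $\Delta\to\infty$.*

For growing $n$ a factor $n\log n$ remains between the two exponents. The lower bound still shows that matrices with entries $0,\pm1$ can require generators of size $2^{\Omega(3^n)}$. There is also a version for subdeterminants.

**Theorem 1.2.** *Fix $n$ and let $D\to\infty$. The supremum of $g(W)$ over all admissible $W$ with $n$ columns whose $n\times n$ minors are at most $D$ in absolute value is $\Theta(D)$ for $n=1$, $\Theta(D^3)$ for $n=2$, and $2^{\Theta(D)}$ for $n\ge3$.*

For real right hand sides, finite generation goes back to McMullen [McM73] and Meyer [Mey74]. Later work treats the recognition of indecomposable polytopes [GL01], [PP25] and the use of finite generation in optimization [EKL06]. We know of no published estimate for $g(n,\Delta)$. The routine one, from Cramer's rule and Hadamard's inequality, is $2^{O(\Delta^n\log\Delta)}$ for fixed $n$. Klein's bounds for intersections of integer cones [Kle22] have a similar shape, but their parameter is the number of equations of a system in standard form, which here is $m-n$.

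We remove the logarithm by charging each determinant to the volume of a normal cone. The determinants are combined as in Schmidt's theory of heights of subspaces [Sch67]. For the lower bound we use a chain of cells along which convexity forces geometric growth. This effect is familiar from liftings of planar subdivisions (see [DRS10] for background). What has to be shown is that the integral vectors in $[-\Delta,\Delta]^n$ carry a chain of length proportional to their number. The planar example is a modification of Jarník's polygon [Jar26].

The bounds have three consequences for integer and mixed integer programming.

**Application 1** concerns the mixed integer sets $S_z=P_z\cap(\mathbb Z^d\times\mathbb R^{n-d})$. Define $g_d(n,\Delta)$ as in Definition 1.1, with the non empty sets $S_z$ in place of the polytopes in (1.1). For $d=n$ the indecomposable sets correspond to the atomic fibers of Adams, Hoşten, Loustaunau and Miller [AHLM99], whose finiteness was proved by Maclagan [Mac01].

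**Theorem 1.3.** *For fixed $n\ge3$ and $0\le d\le n$ we have $g_d(n,\Delta)=2^{\Theta(\Delta^n)}$ as $\Delta\to\infty$.*

**Application 2** is the replacement of a right hand side by a small equivalent one, in the spirit of Frank and Tardos [FT87]. For $h,u\in\mathcal U(W)$ write $h\preceq u$ if every set of rows that is tight at a common point of $P_u$ is also tight at a common point of $P_h$. We say that $h$ and $u$ have the *same type* if $h\preceq u\preceq h$.

**Theorem 1.4.** *Fix $n\ge3$. If $W$ is admissible with entries at most $\Delta$ in absolute value, then every $u\in\mathcal U(W)$ has the same type as an integral vector of norm $2^{O(\Delta^n)}$. In the worst case the norm $2^{\Omega(\Delta^n)}$ is necessary as $\Delta\to\infty$.*

**Application 3** concerns the programs
$$\max\{\alpha^\intercal x+\beta^\intercal y: Ax+By\le b,\ x\in\mathbb Z^d,\ y\in\mathbb R^n\}.$$
Call $X\subset\mathbb Z^d$ a *test set* for $(A,B)$ if, for all $\alpha,\beta,b$, every feasible non optimal point admits an improving feasible step whose integer part lies in $X$. The proof of [HKW03, Theorem 1.3] constructs a finite test set. It includes the $x$-parts of a generating system for the polytopes
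$$\{y: By\le -Ax,\ \mathfrak l\le y\le\mathfrak u\},\qquad x,\mathfrak l,\mathfrak u\text{ integral}.\tag{1.2}$$
However the generating system is chosen, this can produce exponentially longer steps than necessary. We write $E_m$ for the identity matrix.

**Theorem 1.5.** *For $n\ge3$ and $\Delta\ge3$ there is a matrix $B\in\mathbb Z^{m\times n}$, with entries at most $\Delta$ in absolute value, such that every test set for $(-E_m,B)$ obtained by this construction contains a vector with $\|x\|_\infty\ge\frac16 2^{M/666}$. On the other hand, the integral vectors with $\|x\|_\infty\le 3M\,n!\,\Delta^n$ form a test set.*

Section 2 bounds the summands in linear decompositions. Section 3 passes to integral decompositions and contains the two extremal constructions. The theorems above are derived in section 4.

## 2. Bounds for linear decompositions

Let $W$ be admissible. Let $D$ be the largest absolute value of an $n\times n$ minor, and let $\mu$ be an integer that is at least the number of distinct rows. Put
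$$V=n!\operatorname{vol}\big(\operatorname{conv}\{w^1,\dots,w^m\}\big),\qquad G=\Big(\sqrt{n+1}\,\big(1+V/\mu\big)\Big)^{\mu}.$$
Note that $D\le V\le G$. The rows indexed by a set $I$ form the matrix $W_I$.

The *support vector* $\eta(Q)$ of a polytope $Q$ has the entries $\max\{(w^i)^\intercal y:y\in Q\}$. For non empty polytopes $R$ and $Q$,
$$P_u=R+Q\quad\Longrightarrow\quad R=P_{u-\eta(Q)}.\tag{2.1}$$
Indeed, $y\in P_{u-\eta(Q)}$ means $y+Q\subseteq R+Q$, which is equivalent to $y\in R$. In particular, the summands of $P_u$ belong to our family.

A polytope $Q$ is *indecomposable* if all its summands have the form $\rho Q+t$ with $\rho\ge0$.

**Theorem 2.1** (McMullen, Meyer; see [HKW03, Theorem 2.1]). *Every non empty $P_u$ is a Minkowski sum of at most $m-n$ indecomposable polytopes.*

Let $Q=P_q$ with $q=\eta(Q)$. For a vertex $v$ let $I_v$ be the set of rows tight at $v$. Every row belongs to some $I_v$, and the rows in $I_v$ generate the normal cone $N_v$.

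Let $D_v$ be the largest absolute value of an $n\times n$ minor of $W_{I_v}$. The rows of that minor, together with the origin, span a simplex of volume $D_v/n!$ inside $N_v\cap\operatorname{conv}\{w^1,\dots,w^m\}$. The cones $N_v$ have disjoint interiors, so
$$\sum_v D_v\le V.\tag{2.2}$$

**Lemma 2.1.** *If $Q$ is indecomposable and not a point, then the space*
$$L=\{u\in\mathbb R^m: u_{I_v}\in W_{I_v}\mathbb R^n\text{ for all vertices }v\}$$
*equals $\mathbb Rq\oplus W\mathbb R^n$.*

*Proof.* The space $L$ contains $q$ and $W\mathbb R^n$, and $q\notin W\mathbb R^n$ because $Q$ is not a point.

Let $u\in L$, say $u_{I_v}=W_{I_v}y_v$. For small $\epsilon>0$ the point $v\pm\epsilon y_v$ lies in $P_{q\pm\epsilon u}$, and the rows in $I_v$ are tight there. It therefore maximizes every objective in $N_v$. Since these cones cover $\mathbb R^n$, we obtain $P_{q+\epsilon u}+P_{q-\epsilon u}=2Q$, and hence $P_{q+\epsilon u}=\rho Q+t$. Every row is tight somewhere on this polytope. Comparing support vectors gives $q+\epsilon u=\rho q+Wt$. □

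**Lemma 2.2.** *If $Q=P_q$ is indecomposable and not a point, then some $\rho Q+t$ with $\rho>0$ has an integral support vector of Euclidean norm at most $G$.*

*Proof.* Equal rows have equal support values. We first delete repeated rows, so that $m\le\mu$; the norm in the statement is taken over the distinct rows. Translate $Q$ so that a vertex $v_0$ is the origin. For each vertex $v$ choose a set $B_v\subseteq I_v$ of $n$ independent rows.

The space $L^\perp$ is spanned by the linear dependences that express a row in $I_v\setminus B_v$ by the rows in $B_v$, where $v$ runs over all vertices. By Lemma 2.1 we can select $m-n-1$ of these that form a basis. Suppose $c_v$ of them are selected at $v$, and let $J_v$ consist of $B_v$ and the corresponding $c_v$ rows. The integral dependences supported on $J_v$ form a lattice $\Lambda_v$ of rank $c_v$, with the same span as the dependences selected at $v$.

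The integral points of a rational subspace and those of its orthogonal complement form lattices of equal determinant. Together with the Cauchy–Binet formula this gives, for $c_v>0$,
$$\det\Lambda_v\le\sqrt{\det\big(W_{J_v}^\intercal W_{J_v}\big)}\le\binom{n+c_v}{n}^{1/2}D_v\le(n+1)^{c_v/2}D_v .$$

Take a basis of each $\Lambda_v$ and add the $n$ unit vectors indexed by $B_{v_0}$. These $m-1$ integral vectors have the orthogonal complement
$$\{u\in L:u_{B_{v_0}}=0\}=\mathbb Rq .$$
Their signed maximal minors therefore form an integral vector $\pm\rho q$ with $\rho>0$. Its norm is the volume of the parallelepiped spanned by the $m-1$ vectors, so
$$\|\rho q\|_2\le\prod_{c_v>0}\det\Lambda_v\le(n+1)^{\mu/2}\prod_{c_v>0}D_v .$$
The last product has at most $\mu$ factors. Pad it with ones to exactly $\mu$ factors. By (2.2) and the inequality of arithmetic and geometric means, it is at most $(1+V/\mu)^\mu$. □

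**Corollary 2.1.** *Every non empty $P_u$ has a representation*
$$P_u=\lambda_1Q_1+\dots+\lambda_kQ_k,\qquad \lambda_i>0,\quad k\le\mu,\tag{2.3}$$
*where $Q_i=P_{q^i}$, $q^i=\eta(Q_i)\in\mathbb Z^m$ and $\|q^i\|_\infty\le G$. For $n=2$ one may replace $G$ by $D^2$. For $n=1$ one may replace $G$ by $D$ and take $k\le2$.*

*Proof.* Apply Theorem 2.1 to the system without repeated rows, and then Lemma 2.2. This represents a translate of $P_u$ with at most $\mu-n$ terms.

Let $t^1,\dots,t^n$ be the columns of the adjugate of a regular $n\times n$ submatrix of $W$. They are integral and linearly independent, and $\|Wt^j\|_\infty\le D$. The missing translation is a non-negative combination of $n$ of the points $\pm t^j$.

For $n=2$, the indecomposable polytopes other than points are segments and triangles [Grü67, Chapter 15]. Let $J$ be the counterclockwise rotation by a right angle. A segment of our family is homothetic to $[0,Jw]$ for a row $w$, so its support values are then at most $D$. A triangle with outer normals $w,w',w''$ in counterclockwise order is homothetic to the one with a vertex at $0$ and edge vectors
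$$\det(w',w'')Jw,\qquad \det(w'',w)Jw',\qquad \det(w,w')Jw''.$$
Its support values are integers between $0$ and $D^2$.

For $n=1$, use the segment $[0,1]$ and one of the points $\pm1$. □

## 3. Bounds for integral decompositions

The upper bound follows by rounding the coefficients in (2.3).

**Theorem 3.1.** *Every admissible matrix satisfies $g(W)\le\mu G$. Moreover, $g(W)\le\mu D^2$ if $n=2$, and $g(W)\le2D$ if $n=1$.*

*Proof.* Represent $P_z$ as in (2.3) and put $z'=z-\sum\lfloor\lambda_i\rfloor q^i$. By (2.1),
$$P_{z'}=\sum(\lambda_i-\lfloor\lambda_i\rfloor)Q_i\qquad\text{and}\qquad P_z=P_{z'}+\sum\lfloor\lambda_i\rfloor P_{q^i}.$$
Let $h=\lceil\eta(P_{z'})\rceil$. Since $\eta(P_{z'})\le h\le z'$, we have $P_h=P_{z'}$. Also $\|h\|_\infty\le\sum\|q^i\|_\infty$.

If $z'_j>h_j$, then row $j$ is nowhere tight on $P_{z'}$ and is therefore redundant. The other rows then positively span $\mathbb R^n$, so the $j$-th unit vector $e^j$ satisfies $P_{e^j}=\{0\}$. Thus $h$, together with copies of the $q^i$ and of such unit vectors, forms an integral decomposition of $z$. The bounds now follow from Corollary 2.1. □

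All our lower bounds rest on the following observation.

**Lemma 3.1.** *In an integral decomposition (1.1), $h^j\preceq z$ for every $j$.*

*Proof.* Write a point $y\in P_z$ as $\sum y^j$ with $y^j\in P_{h^j}$. The non-negative vectors $h^j-Wy^j$ sum to $z-Wy$. Hence each row that is tight at $y$ is tight at every $y^j$. □

We now construct the long chain. Fix $n\ge3$ and integers $r,\Delta\ge1$, and put
$$Z=2r^3(2\Delta+1)^{n-3}.$$
List the primitive vectors of $[-r,r]^2$ in counterclockwise order, and let $x^1,\dots,x^\ell$ be three times these vectors. The sum of $p^{-2}$ over the primes is less than $1/2$, so $[1,r]^2$ contains at least $r^2/2$ primitive vectors. Hence $\ell\ge2r^2+4$, and $\ell$ is even by symmetry. Let
$$T=\{-3r,-3r+3,\dots,3r\}\times\{-\Delta,\dots,\Delta\}^{n-3},\qquad \Gamma=\{x^1,\dots,x^\ell\}\times T\subset\mathbb Z^n .$$
We regard $\Gamma$ as a grid, namely a product of $n-1$ paths. It is centrally symmetric and spans $\mathbb R^n$, so it spans positively. Each square of the grid is a parallelogram. Its affine hull misses the origin, as one sees from the first two coordinates.

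A *layer* of $\Gamma$ is obtained by fixing the last $n-3$ coordinates. Any two points of a layer are congruent modulo $3$.

**Lemma 3.2.** *There are integers $u_w$, $w\in\Gamma$, such that for every square $S$ of the grid, the system $w^\intercal y\le u_w$, $w\in\Gamma$, has a solution at which exactly the four vertices of $S$ are tight.*

*Proof.* For a large number $K$ put $u_{(x,t)}=\lceil K\|x\|_2\rceil+\|t\|_2^2$. The vertex set of $S$ is a product $X'\times T'$. Here $X'$ consists of one $x^i$ or of two consecutive ones, and $T'$ is the vertex set of a square or an edge of $T$. Let $\tau$ be the center of $T'$. The points of $T$ nearest to $\tau$ are exactly those of $T'$.

At $y=(y',2\tau)$ with $y'\in\mathbb R^2$, the inequality of $(x,t)$ reads
$$x^\intercal y'\le\lceil K\|x\|_2\rceil+\|t-\tau\|_2^2-\|\tau\|_2^2 .$$
For fixed $x$, the inequalities with $t\in T'$ coincide and the others are strictly weaker. After scaling by $1/K$, the remaining system in $y'$ converges to $x^\intercal y'\le\|x\|_2$ as $K\to\infty$.

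The limit describes a polygon circumscribed about the unit disc. Each $x^i$ defines an edge of it, and two consecutive ones define a vertex at which no other inequality is tight. These properties persist under small perturbations. For large $K$ there is therefore a solution $y'$ at which exactly $X'$ is tight. □

Consider a sequence $f_1,\dots,f_N$ of edges of the grid. Call $f_k$, $1<k<N$, a *switch* if it shares one endpoint with $f_{k-1}$ and its other endpoint with $f_{k+1}$.

**Lemma 3.3.** *There is a sequence of $N\le|\Gamma|$ distinct edges, each lying in a layer, with the following properties. It has at least $Z$ switches, and for each $k<N$ some square $S_k$ contains $f_k$ and $f_{k+1}$ but no other edge of the sequence.*

*Proof.* The squares of a layer form an array with $\ell-1$ columns and $2r$ rows. Divide it into $r$ bands of height two. Walk through the lowest band column by column, alternately upwards and downwards, starting upwards. As $\ell-1$ is odd, the walk ends at the top of the last column. Step up into the next band, traverse it in the same manner in the opposite direction, and continue.

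Record the edges crossed. No square is visited twice, so a square contains only the recorded edges through which it is entered and left. In each band, the middle edge of every column except the first and the last is a switch. This gives at least $r(\ell-3)\ge2r^3$ switches.

Order the layers along a Hamiltonian path of the grid $\{-\Delta,\dots,\Delta\}^{n-3}$. Use the recorded sequence in each layer, alternately forwards and backwards. The last edge in one layer and the first edge in the next are then opposite sides of a square whose other two sides lie in no layer. □

**Theorem 3.2.** *There is an admissible matrix $W$ with $n$ columns and $m\le2|\Gamma|$ rows, whose entries are bounded in absolute value by $3r$ in the first three columns and by $\Delta$ in the others, with the following property. There are a vector $z\in\mathcal U(W)\cap\mathbb Z^m$, for which $P_z$ has integral vertices, and a linear form $\delta$ on $\mathbb R^m$ such that:*

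(a) *every integral $h\preceq z$ with $\delta(h)>0$ satisfies $\|h\|_\infty\ge2^Z/6$;*

(b) *$\delta(h)>0$ for every $h$ of the same type as $z$, and in particular for $h=z$.*

*Consequently, every integral decomposition of $z$ contains a vector of norm at least $2^Z/6$.*

*Proof.* Take the sequence of Lemma 3.3. We name the endpoints of $f_k$ as $a^k,b^k$, working backwards from an arbitrary choice for $f_N$:

- If $f_k$ and $f_{k+1}$ are adjacent sides of $S_k$, let $b^k$ be their common vertex.
- If they are opposite sides, choose the names so that $b^k-a^k=b^{k+1}-a^{k+1}$.

With this rule,
$$b^k=a^{k+1}\quad\text{whenever $f_{k+1}$ is a switch.}\tag{3.1}$$
The vectors $p^k=(a^k+2b^k)/3$ are integral, since $f_k$ lies in a layer. Let the rows of $W$ be the points of $\Gamma$ and $p^1,\dots,p^N$. This matrix is admissible and satisfies the stated bounds. We index right hand sides by the rows.

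*The right hand side.* With $u$ from Lemma 3.2 and a small rational $\epsilon>0$, put
$$z_w=u_w\quad(w\in\Gamma),\qquad z_{p^k}=\tfrac13(u_{a^k}+2u_{b^k})-\epsilon^k .$$
We claim that
$$\text{for $k<N$ and each vertex $v$ of $S_k$, the rows $v$ and $p^k$ are tight at a common point of $P_z$.}\tag{3.2}$$
Let $y$ be the point that Lemma 3.2 provides for $S_k$. For $\epsilon=0$, the only rows tight at $y$ are the four vertices of $S_k$ and $p^k,p^{k+1}$.

Since the affine hull of $S_k$ misses the origin, there is a $\xi\in\mathbb R^n$ with $v^\intercal\xi=0$ and $w^\intercal\xi<0$ for the other three vertices $w$. Then $(p^k)^\intercal\xi$ and $(p^{k+1})^\intercal\xi$ are negative, and we scale $\xi$ so that the former is $-1$. At $y+\epsilon^k\xi$ the rows $v$ and $p^k$ are tight. Row $p^{k+1}$ is satisfied as soon as $\epsilon\le-(p^{k+1})^\intercal\xi$, and all remaining rows are satisfied for small $\epsilon$. This proves (3.2).

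Multiply $z$ by a positive integer so that $z$ and the vertices of $P_z$ become integral. This preserves (3.2).

*The chain of inequalities.* Define
$$\delta_k(h)=h_{a^k}+2h_{b^k}-3h_{p^k},\qquad \delta=\delta_{N-1}.$$
Then $\delta_k(z)>0$ for all $k$. Let $h\preceq z$. For $y\in P_h$ denote the slack of a row $w$ by $s(w)=h_w-w^\intercal y\ge0$. Whatever $y$ is,
$$\delta_k(h)=s(a^k)+2s(b^k)-3s(p^k).\tag{3.3}$$
We show that, for $k<N$,
$$\delta_k(h)\ge\delta_{k+1}(h),\qquad\text{and}\qquad\delta_k(h)\ge2\delta_{k+1}(h)\ \text{ if $f_{k+1}$ is a switch.}\tag{3.4}$$

Suppose first that $f_k$ and $f_{k+1}$ are adjacent, so that $f_{k+1}$ has the endpoints $b^k$ and some $v$. By (3.2) we can choose $y\in P_h$ with $s(p^k)=s(v)=0$. Then (3.3) gives $\delta_k(h)\ge2s(b^k)$ and $\delta_{k+1}(h)\le2s(b^k)$. If $f_{k+1}$ is a switch, (3.1) improves the latter to $\delta_{k+1}(h)\le s(b^k)$.

Suppose next that $f_k$ and $f_{k+1}$ are opposite. Then $f_{k+1}$ is not a switch, and
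$$\gamma=s(a^k)-s(b^k)-s(a^{k+1})+s(b^{k+1})$$
does not depend on $y$. If $\gamma\le0$, choose $y$ with $s(p^k)=s(a^{k+1})=0$. Then
$$\delta_{k+1}(h)\le2s(b^{k+1})\le2s(b^k)\le\delta_k(h).$$
If $\gamma\ge0$, choose $y$ with $s(p^k)=s(b^{k+1})=0$. Then
$$\delta_{k+1}(h)\le s(a^{k+1})\le s(a^k)\le\delta_k(h).$$
This proves (3.4).

*Conclusion.* If $h\preceq z$ is integral and $\delta(h)>0$, then $\delta_{N-1}(h)\ge1$. All switches have index at most $N-1$, so (3.4) yields $6\|h\|_\infty\ge\delta_1(h)\ge2^Z$. This is (a).

Now let $h$ have the type of $z$, and let $k=N-1$. Evaluating (3.3) at a point where $p^k$ is tight gives $\delta(h)\ge0$. Equality would make $a^k,b^k,p^k$ tight at a common point of $P_h$, and hence at a common point of $P_z$. This contradicts $\delta(z)>0$ and proves (b).

Finally, in an integral decomposition of $z$ some term has $\delta(h^j)>0$. By Lemma 3.1, (a) applies to it. □

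In the plane the extremal example has a different cause. Redundant rows and integrality tie many short edges together, so that they all end up in one summand.

**Theorem 3.3.** *We have $g(2,\Delta)=\Omega(\Delta^6)$.*

*Proof.* Let $\Delta\ge4$ and $r=\lfloor\Delta/4\rfloor$. Let $u^0=(1,0),\dots,u^\ell=(0,1)$ be the primitive vectors of $[0,r]^2$ in counterclockwise order. Consecutive ones form a lattice basis. Their sum is $(\sigma,\sigma)$ with $\sigma=\Omega(r^3)$, because there are at least $r^2/2$ of them. Put
$$a=(1-\Delta,\ \Delta),\qquad b=(\Delta-2,\ 1-\Delta).$$
Then $\det(a,b)=1$ and $(2\Delta-3)a+(2\Delta-1)b=-(1,1)$. With the rotation $J$ of section 2, there is therefore a lattice polygon with the consecutive edge vectors
$$Ju^0,\ \dots,\ Ju^\ell,\ \ (2\Delta-3)\sigma Ja,\ \ (2\Delta-1)\sigma Jb .$$
For $1\le j\le\ell$, cut off the corner between the edges $Ju^{j-1}$ and $Ju^j$ along the segment joining their midpoints. Call the resulting polygon $P$.

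Let $W$ have the rows $u^j$, $2(u^{j-1}+u^j)$, $a$, $b$ and $\pm(\Delta,0)$. Its entries are at most $\Delta$ in absolute value. The vertices of $P$ are half-integral, and the cuts change only the support values of the rows $2(u^{j-1}+u^j)$. Hence $z=\eta(P)$ is integral, and $P=P_z$.

Let $h$ be a term of an integral decomposition of $z$. Edge vectors with a given outer normal add under Minkowski addition. Thus $P_h$ has edges only where $P$ does, and its edge with normal $u^{j-1}+u^j$ is $t_jJ(u^{j-1}+u^j)$ for some $t_j\in[0,\frac12]$.

By Lemma 3.1, the lines of the rows $u^{j-1}$ and $u^j$ support $P_h$. They meet in an integral point $y^j$, and the edge in question runs from $y^j-t_jJu^{j-1}$ to $y^j+t_jJu^j$. For $1\le j<\ell$ there is no edge with normal $u^j$, so
$$y^{j+1}-y^j=(t_j+t_{j+1})Ju^j .$$
As $u^j$ is primitive, $t_j+t_{j+1}$ is an integer. Therefore all $t_j$ equal $0$, or all equal $\frac12$.

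The second case occurs for some term $h$. Its edges with normals in the first quadrant sum to $J(\sigma_1,\sigma_2)$ with $\sigma_1,\sigma_2\ge\sigma-\frac12$. Its other two edges $\alpha Ja$ and $\beta Jb$ satisfy $\alpha a+\beta b=-(\sigma_1,\sigma_2)$, whence
$$\alpha=(\Delta-1)\sigma_1+(\Delta-2)\sigma_2=\Omega(\Delta^4).$$
So $P_h$ has width at least $\alpha\Delta$ in the first coordinate. The entries of $h$ belonging to the rows $\pm(\Delta,0)$ therefore sum to at least $\alpha\Delta^2=\Omega(\Delta^6)$. □

## 4. Proofs of the Theorems

For matrices with entries at most $\Delta$ in absolute value we take $\mu=M$. Then $V\le n!(2\Delta)^n\le n!\,M$, so
$$G\le\big(\sqrt{n+1}\,(1+n!)\big)^M.\tag{4.1}$$
For $n\ge3$ and $\Delta\ge3$ we apply Theorem 3.2 with $r=\lfloor\Delta/3\rfloor$. The entries of its matrix are then at most $\Delta$ in absolute value. Since $2\Delta+1\le11r$, we have
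$$m\le2M\qquad\text{and}\qquad Z\ge2M/11^3\ge M/666.\tag{4.2}$$

*Proof of Theorem 1.1.* The upper bounds follow from Theorem 3.1 and (4.1), with $D\le\Delta$ for $n=1$ and $D\le2\Delta^2$ for $n=2$.

For the lower bound with $n=1$, take $W=(1,\Delta,-1)^\intercal$ and $z=(1,\Delta,0)^\intercal$. By Lemma 3.1, every term of a decomposition has $h_2=\Delta h_1$, and some term has $h_1\ne0$. The case $n=2$ is Theorem 3.3. The case $n\ge3$, $\Delta\ge3$ follows from Theorem 3.2 and (4.2).

Let $\Delta\le2$ and $n\ge9$. Take $W$ and $z$ from Theorem 3.2 in dimension $n-6$ with $r=1$. Replace each of the first three variables $y_j$ by three copies $y_j,y_j',y_j''$, splitting each of its coefficients into three numbers from $\{0,\pm1\}$. Add the inequalities $\pm(y_j'-y_j)\le0$ and $\pm(y_j''-y_j)\le0$. The new system has $n$ variables and entries at most $\Delta$ in absolute value. It describes a copy of $P_z$, so its matrix is admissible.

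Let $\hat h$ be a term of an integral decomposition of the new right hand side. By Lemma 3.1, the added rows fix the six differences $y_j'-y_j$ and $y_j''-y_j$ to be entries of $\hat h$. Eliminating the copies gives a system $Wy\le h$, where $h$ is integral, depends linearly on $\hat h$, and satisfies $\|h\|_\infty\le7\|\hat h\|_\infty$. These vectors $h$ form an integral decomposition of $z$. Hence
$$g(n,\Delta)\ge2^Z/42\qquad\text{with}\qquad Z=2(2\Delta+1)^{n-9}\ge2M/5^9 .$$

Only finitely many pairs $(n,\Delta)$ remain. Since $g(n,\Delta)\ge1$, they are covered by decreasing $c$. □

*Proof of Theorem 1.2.* For the upper bounds we may assume that $D$ is the largest absolute value of a minor, attained by the rows $w^1,\dots,w^n$. By Cramer's rule, all rows lie in the parallelepiped $\{\sum_{i\le n}\lambda_iw^i:|\lambda_i|\le1\}$, which has volume $2^nD$. It contains at most $3^n$ points from each of the $D$ cosets in $\mathbb Z^n$ of the lattice generated by $w^1,\dots,w^n$. So we may take $\mu=3^nD$, and then $V\le n!\,\mu$. Theorem 3.1 gives the bounds $2D$, $9D^3$ and $2^{O(D)}$.

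The lower bounds follow from Theorem 1.1 with $\Delta=\lfloor(D/n!)^{1/n}\rfloor$. □

*Proof of Theorem 1.3.* Let $S_z\ne\emptyset$ and represent $P_z$ as in (2.3). Each vertex $v$ of $Q_i$ has a common denominator of at most $D_v\le2^{D_v}$. By (2.2), an integral dilation factor of at most $2^V$ makes all vertices of $Q_i$ integral. We may thus assume that the $Q_i$ are lattice polytopes with $\|q^i\|_\infty\le2^VG$.

Suppose that $\lambda_i\ge n+1$, and write $P_z=R+\lambda_iQ_i$. We claim that
$$S_z=S_{z-q^i}+S_{q^i}.$$
The inclusion $\supseteq$ is clear. By Carathéodory's theorem, a point $y\in S_z$ has the form $y'+\sum_{j=0}^n\nu_jv^j$, where $y'\in R$, the $v^j$ are vertices of $Q_i$, $\nu_j\ge0$ and $\sum\nu_j=\lambda_i$. Some $\nu_j$ is at least $1$. Then $y-v^j$ lies in $R+(\lambda_i-1)Q_i$, which is $P_{z-q^i}$ by (2.1). Since $v^j$ is integral, the claim follows.

Repeat this step until all $\lambda_i$ are below $n+1$, and remove the surplus of the redundant rows as in the proof of Theorem 3.1. All resulting terms have norm at most $(n+1)\mu2^VG=2^{O(\Delta^n)}$.

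For the lower bound let $\Delta\ge3$, take $W$ and $z$ from Theorem 3.2, and suppose that $z=\sum h^j$ and $S_z=\sum S_{h^j}$. A set of rows that is tight at a point of $P_z$ is tight at a vertex, and the vertices belong to $S_z$. The proof of Lemma 3.1 therefore shows that $h^j\preceq z$ for all $j$. Some term has $\delta(h^j)>0$, and Theorem 3.2 (a) with (4.2) completes the proof. □

*Proof of Theorem 1.4.* Represent $P_u$ as in (2.3). The polytope $Q=Q_1+\dots+Q_k$ has the same normal fan as $P_u$. Let $I$ be the set of rows that are tight somewhere on $P_u$. Put $z_j=\eta(Q)_j$ for $j\in I$ and $z_j=\eta(Q)_j+1$ otherwise. Then $z$ is integral, and $\|z\|_\infty\le\mu G+1=2^{O(\Delta^n)}$.

All cones of the fan are generated by rows in $I$, so $P_z=Q$. For both $u$ and $z$, a set of rows is tight at a common point exactly if it is a subset of $I$ and lies in one cone of the fan. Hence $u$ and $z$ have the same type.

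The lower bound follows from parts (a) and (b) of Theorem 3.2 and from (4.2). □

*Proof of Theorem 1.5.* Let $B=W$ and $z$ be as in Theorem 3.2 and (4.2). In (1.2) take $x=z$ and a box containing $P_z$, and decompose this polytope in the given generating system. The $x$-parts $h^j$ of the terms sum to $z$, and the proof of Lemma 3.1 shows that $h^j\preceq z$. One of them has $\delta(h^j)>0$, and hence norm at least $\frac162^{M/666}$.

The second assertion uses the argument of Cook, Gerards, Schrijver and Tardos [CGST86]. Let $v\in\mathbb Z^m\times\mathbb R^n$ be an improving feasible step. Choose a closed orthant containing $(-E_m\ B)v$, and let $\mathcal C$ be its preimage under $(-E_m\ B)$. All subdeterminants of this matrix are at most $n!\,\Delta^n$ in absolute value. By Cramer's rule, $\mathcal C$ is generated by integral vectors whose entries obey the same bound.

Write $v=\sum\lambda_iv^i$ with $\lambda_i\ge0$, using at most $m+n\le3M$ of these generators. Split $v$ into $\lfloor\lambda_i\rfloor$ copies of each $v^i$ and the remainder $\sum(\lambda_i-\lfloor\lambda_i\rfloor)v^i$. Every piece has an integral $x$-part of norm at most $3M\,n!\,\Delta^n$. All pieces lie in $\mathcal C$ and sum to $v$, so each changes every constraint by an amount between zero and the change caused by $v$. Hence every piece is a feasible step, and at least one of them is improving. □

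## References

[AHLM99] W. W. Adams, S. Hoşten, P. Loustaunau, and J. L. Miller, *SAGBI and SAGBI-Gröbner bases over principal ideal domains*, J. Symbolic Comput. **27** (1999), 31–47.

[CGST86] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, *Sensitivity theorems in integer linear programming*, Math. Program. **34** (1986), 251–264.

[DRS10] J. A. De Loera, J. Rambau, and F. Santos, *Triangulations*, Springer, 2010.

[EKL06] E. Eisenschmidt, M. Köppe, and A. Laugier, *Integer Minkowski programs and the design of survivable networks*, arXiv:math/0610836 (2006).

[FT87] A. Frank and É. Tardos, *An application of simultaneous diophantine approximation in combinatorial optimization*, Combinatorica **7** (1987), 49–65.

[GL01] S. Gao and A. G. B. Lauder, *Decomposition of polytopes and polynomials*, Discrete Comput. Geom. **26** (2001), 89–104.

[Grü67] B. Grünbaum, *Convex polytopes*, Wiley Interscience, 1967.

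[HKW03] M. Henk, M. Köppe, and R. Weismantel, *Integral decomposition of polyhedra and some applications in mixed integer programming*, Math. Program. **94** (2003), 193–206.

[Jar26] V. Jarník, *Über die Gitterpunkte auf konvexen Kurven*, Math. Z. **24** (1926), 500–518.

[Kle22] K.-M. Klein, *About the complexity of two-stage stochastic IPs*, Math. Program. **192** (2022), 319–337.

[Mac01] D. Maclagan, *Antichains of monomial ideals are finite*, Proc. Amer. Math. Soc. **129** (2001), 1609–1615.

[McM73] P. McMullen, *Representations of polytopes and polyhedral sets*, Geometriae Dedicata **2** (1973), 83–99.

[Mey74] W. Meyer, *Indecomposable polytopes*, Trans. Amer. Math. Soc. **190** (1974), 77–86.

[PP25] A. Padrol and G. Poullot, *The graph of implicit edge dependencies for indecomposability and beyond*, arXiv:2512.05307 (2025).

[Sch67] W. M. Schmidt, *On heights of algebraic subspaces and diophantine approximations*, Ann. of Math. **85** (1967), 430–472.
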